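# A Lattice-Width Threshold for 'Surrogate Problem' Methods in Stochastic Discrete Optimization with Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of an expected cost over the integer points of a known convex body in $\mathbb R^N$, using independent noisy observations at feasible integer states only. The observations lie in $[0,1]$, and the cost is assumed to have a convex extension with values in $[0,1]$. We show that $(N/\varepsilon)^{O(1)}$ observations suffice to come within $\varepsilon$ of any cost level whose level set has lattice width at least $N^{3/2}\,\mathrm{polylog}(N/\varepsilon)$. This holds whatever the size and shape of the feasible set. The exponent $3/2$ cannot be lowered by any method, even without noise. For the allocation of $K$ resources, with $N^2\le K\le e^{o(N)}$, it follows that the best optimality gap attainable with polynomially many observations is $N^{3/2}/K$, up to powers of $\log K$. Our bounds count observations, not arithmetic operations.

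## 1 Introduction

Many decisions in discrete event systems are integers that cannot be relaxed in an experiment. A production line can be run with six kanban or with seven, but not with six and a half. Its performance may nevertheless be a convex function of these decisions. This paper determines when that convexity can be exploited from observations of the actual system.

Let $A_c\subset\mathbb R^N$, $N\ge2$, be a known convex body (compact, with nonempty interior). The feasible states form the set $A_d=A_c\cap\mathbb Z^N$, and one state $r_0\in A_d$ is given. In resource allocation,

$$A_c=\Big\{\rho\ge0:\ \sum_{i=1}^N\rho_i\le K\Big\},\tag{1}$$

where the resources left over may be thought of as belonging to one further user. An *observation* at $r\in A_d$ returns the cost $L_d(r,\omega)\in[0,1]$ of a fresh, independent sample path $\omega$. The objective is to approach

$$J_d(r^*)=\min_{r\in A_d}J_d(r),\qquad J_d(r)=E[L_d(r,\omega)].\tag{2}$$

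Our only structural assumption is the following.

**(A)** There is a convex function $\bar J:A_c\to[0,1]$ that agrees with $J_d$ on $A_d$.

The function $\bar J$ is unknown. Its derivatives and its values at fractional points cannot be observed.

Gokbayrak and Cassandras [1] approach (2) through a continuous "surrogate" problem. They interpolate the costs of neighboring integer states and apply stochastic approximation to the result. Their method needs every relaxed state to be a convex combination of its feasible neighbors, and their convergence proof needs a coordinatewise sign condition on the gradient. They leave open the exact limitations of the approach. Convexity alone does not make neighbor interpolation reliable.

**Example:** In (1), let $N=2$, let $K$ be a multiple of 3, and let
$$\bar J(\rho)=\tfrac1{10}+\tfrac3{5K}\big(|\rho_1-2\rho_2|-\tfrac12\rho_2\big).$$
The optimal cost is $0$. The origin costs $1/10$, and each of $(1,0)$, $(0,1)$, $(1,1)$ costs more. Every interpolation among neighbors therefore has a strict local minimum at the origin, however large $K$ is.

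Efficient methods are known under stronger hypotheses, such as separability [2], $L^\natural$-convexity [3] or $M^\natural$-convexity [4]. For general convex costs with exact values at integer points, Larson et al. [5] prove finite termination, and Veselov et al. [6] obtain polynomial complexity in fixed dimension. Exponential dependence on the number of integer variables is unavoidable in the worst case; see [7] for a recent bound. Indeed, every function on $\{0,1\}^N$ has a convex extension.

In that hard case, however, each variable takes only two values. This suggests a question: *how much room must the good states occupy before polynomially many observations can find one?* We measure room by the *lattice width*

$$w(S)=\inf_{y\in\mathbb Z^N\setminus\{0\}}b_S(y),\qquad b_S(y)=\sup_{x,\tilde x\in S}y'(x-\tilde x).$$

It is unchanged by unimodular changes of variables, and it can be large for sets that are very thin in the Euclidean sense. A convex body of lattice width at least $CN\log^3N$ contains an integer point [8], and order $N$ is necessary for this.

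We show that *finding* such a point from observations has a different threshold. If the set $\{\bar J\le\lambda\}$ has lattice width at least $N^{3/2}\,\mathrm{polylog}(N/\varepsilon)$, then $(N/\varepsilon)^{O(1)}$ observations yield, with probability at least $1-\varepsilon$, a state of cost at most $\lambda+\varepsilon$ (Theorem 5.1). Neither this set nor $\lambda$ need be known. At width $N^{3/2-a}$, for fixed $0<a<1/2$, every method needs $\exp(\Omega(N^{2a}))$ observations on some instance (Theorem 6.1). To our knowledge, no previously published bound under (A) and a width condition alone is polynomial in $N$.

Several ingredients come from earlier work. Optimization by sampling from shrinking convex sets is due to Bertsimas and Vempala [9], and the tolerance of random walks to small departures from convexity appears in [10], [11]. Randomized rounding is used to sample integer points of explicit polytopes in [12], and sums of independent dithers are classical in quantization [13]. Gaussian estimates are linked to lattice width in [14], and the packing argument of Lemma 3.1 is from [15]. Our lower bound adapts to the lattice an idea of Risteski and Li [16], who hide a direction by extending a convex function from outside a narrow cone. What we add is a rounding whose error is second order in its spread, and a way of refitting it to level sets that are themselves being learned.

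Section 2 outlines the approach. Sections 3 and 4 construct the rounding and the surrogate cost. Section 5 gives the algorithm and its analysis. Section 6 proves the lower bound, and Section 7 treats applications.

## 2 Basic approach

The algorithm keeps track of a convex body $B$ that approximates a level set of the cost. Each step consists of two operations:

1. From the approximate centroid and covariance of $B$, construct a randomized map from real states to integer states. The expected cost of the resulting state is the surrogate cost.
2. Use the surrogate cost as an approximate membership test for a body at a lower level, and estimate the centroid and covariance of that body.

The map adds about $n$ random perturbations to the real state. One perturbation fits inside a body of lattice width about $N$, so their sum fits inside a body of width about $N\sqrt n$. The membership test then has relative error of order $1/n$. The second operation tolerates error of order $1/N$, which gives the exponent $3/2$.

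For a convex body $B$, let $\mu_B$ and $\Sigma_B$ be the mean and covariance of the uniform distribution on $B$. Write
$$|x|_B=\|\Sigma_B^{-1/2}x\|,\qquad g_B(x)=\inf\{t>0:x\in t(B-\mu_B)\}.$$
Let $U$ be the Euclidean unit ball and $Z$ a standard Gaussian vector. We use three known facts, valid for every convex body, symmetric or not. In them, $\Lambda_0=C_0\ln^{C_0}(N+1)$ for an absolute constant $C_0$.

**(G1)** [17] $\ \{x:|x-\mu_B|_B\le1\}\subseteq B\subseteq\{x:|x-\mu_B|_B\le N+1\}$.

**(G2)** [18] $\ E\,g_B(\Sigma_B^{1/2}Z)\le\Lambda_0$.

**(G3)** [19], see also [18] $\ E\,b_B(\Sigma_B^{-1/2}Z)\le N\Lambda_0$.

The last two are the $M$- and $M^*$-estimates in isotropic position. We also use two standard Gaussian facts. An $L$-Lipschitz function of $Z$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$. The mean of a convex function of a centered Gaussian vector is nondecreasing in the covariance.

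**Definition 1** *A* frame *of $B$ is a pair $(c,V)$ with $|c-\mu_B|_B\le\frac12$ and $\frac14\Sigma_B\preceq V\preceq4\Sigma_B$.*

Given $0<\varepsilon\le\frac12$, we fix the following parameters, making no attempt to optimize constants:

$$\kappa=\frac\varepsilon4,\qquad\Delta=\frac{\kappa}{30N},\qquad\theta=\frac{10^{-7}}N,\qquad n=\frac2\theta .$$

Let $\Lambda$ be the least number such that

$$\Lambda\ge32\Lambda_0,\qquad e^{\Lambda^2/2048}\ge\max\Big\{2n+1,\ \frac{28N}{\kappa\Delta}\Big\},\tag{3}$$

and set

$$W=4N\sqrt n\,\Lambda^2=O\big(N^{3/2}\ln^{O(1)}(N/\varepsilon)\big).\tag{4}$$

## 3 Randomized continuous-to-discrete transformations

**Definition 2** *A* tiling density *is an even probability density $\phi$ on $\mathbb R^N$, with finite first moment, such that $\sum_{r\in\mathbb Z^N}\phi(x+r)=1$ for almost every $x$.*

Given $\rho\in\mathbb R^N$, draw $\zeta_1,\dots,\zeta_{n+1}$ independently from $\phi$. Then choose an integer vector $R(\rho)$ according to

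$$\Pr\{R(\rho)=r\mid\zeta_1,\dots,\zeta_{n+1}\}=\phi(r-\rho-\zeta_1-\dots-\zeta_{n+1}).\tag{5}$$

Put $\Xi=\zeta_1+\dots+\zeta_n$. The next result traps an average over integer points between two continuous averages whose spreads differ by the factor $1+\theta=1+2/n$.

**Theorem 3.1** *For every convex $f:\mathbb R^N\to\mathbb R$ of at most linear growth,*
$$Ef(\rho+\Xi)\ \le\ Ef(R(\rho))\ \le\ Ef(\rho+(1+\theta)\Xi).$$

**Proof.** Write $R=R(\rho)$ and $\zeta_{n+2}=R-\rho-\sum_{k\le n+1}\zeta_k$. With respect to counting measure times Lebesgue measure, $(R,\zeta_1,\dots,\zeta_{n+1})$ has density $\prod_{k=1}^{n+2}\phi(\zeta_k)$.

For fixed $R$, a permutation of the $n+2$ vectors acts on the first $n+1$ of them as a volume-preserving affine map, and it leaves this product unchanged. The $\zeta_k$ are therefore exchangeable given $R$.

In particular, $(\zeta_1,\dots,\zeta_n,\zeta_{n+2})$ has the same law as $(\zeta_1,\dots,\zeta_{n+1})$. So each of $\zeta_{n+1}$ and $\zeta_{n+2}$ is independent of $\Xi$ and has mean zero, which gives
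$$E[R\mid\Xi]=\rho+\Xi.$$
Exchangeability also gives $E[\Xi\mid R]=\frac n{n+2}(R-\rho)$, that is,
$$E[\rho+(1+\theta)\Xi\mid R]=R.$$
Apply Jensen's inequality to each identity. ■

For instance, if $\phi$ is uniform on $[-\frac12,\frac12]^N$, then (5) adds $n+1$ uniform perturbations and rounds to the nearest integer vector. A thin, slanted level set needs a density fitted to its shape. Given a positive definite $V$, let $\nu$ be the centered Gaussian density with covariance $\Gamma=V/(n\Lambda^2)$, and define

$$\phi_V=\nu/\Theta,\qquad\Theta(x)=\sum_{r\in\mathbb Z^N}\nu(x+r).\tag{6}$$

Since $\Theta$ is positive, continuous, even and periodic, $\phi_V$ is a tiling density.

**Lemma 3.1** *Let $(c,V)$ be a frame of a convex body $B$ with $w(B)\ge W/4$, and let $\phi=\phi_V$. Then, for $t\ge1$,*
$$\Pr\{4\Xi\notin t(B-c)\}\le2e^{-t^2\Lambda^2/2048}.$$

**Proof.** We first show that $\Theta$ is nearly constant. By Poisson summation,
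$$|\Theta(x)-1|\le\delta:=\sum_{y\in\mathbb Z^N\setminus\{0\}}e^{-2\pi^2y'\Gamma y}.$$
Let $Y=\frac{\sqrt n\Lambda}{2\pi}V^{-1/2}Z$, whose density is proportional to $e^{-2\pi^2y'\Gamma y}$. Let $D=\{y:b_B(y)<w(B)/2\}$. Since $b_B$ is a norm, the integer translates of $D$ are disjoint. Since $D=-D$, averaging the density at $y+v$ and $y-v$ over $v\in D$ gives
$$\Pr\{Y\in y+D\}\ge e^{-2\pi^2y'\Gamma y}\Pr\{Y\in D\}.$$
Summing over $y\ne0$, we obtain $\delta\le\Pr\{Y\notin D\}/\Pr\{Y\in D\}$.

By (4), $Y\notin D$ implies $b_B(V^{-1/2}Z)\ge\pi N\Lambda$. This function of $Z$ has mean at most $2N\Lambda_0$ by (G3). Its Lipschitz constant is at most $4(N+1)\le6N$ by (G1). Hence
$$\Pr\{Y\notin D\}\le e^{-\Lambda^2/8}\le\frac1{2n+1},$$
and $\delta\le1/(2n)$. It follows that the density of $\Xi$ is at most $(1-\delta)^{-n}\le2$ times that of $V^{1/2}Z/\Lambda$.

By (G1), $2c-\mu_B\in B$, so $\frac12(B-\mu_B)\subseteq B-c$. Thus $4\Xi\notin t(B-c)$ implies $g_B(\Xi)>t/8$. The function $g_B(V^{1/2}Z)$ is 2-Lipschitz in $Z$ by (G1), and its mean is at most $2\Lambda_0\le\Lambda/16$ by (G2). It therefore exceeds $t\Lambda/8$ with probability at most $e^{-(t\Lambda/16)^2/8}$. Multiplying by 2 proves the lemma. ■

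## 4 Construction of surrogate costs and their level sets

The vector $R(\rho)$ may be infeasible. To avoid ever operating at such a state, we extend the cost by a known penalty. Let $z=\mu_{A_c}$ and

$$\psi(x)=2+\frac2\kappa\big(g_{A_c}(x-z)-1\big),\qquad
f(x)=\begin{cases}\max\{\bar J(x),\psi(x)\}&x\in A_c,\\ \psi(x)&x\notin A_c.\end{cases}$$

The function $f$ is convex on the interior of $A_c$, and it equals $\psi$ on the open set $\{\psi>1\}$. These two sets cover $\mathbb R^N$, so $f$ is locally convex and hence convex. It is nonnegative, and it equals $\bar J$ on
$$B_0=z+(1-\kappa)(A_c-z).$$
For $\ell\le1$, the level set $S(\ell)=\{f\le\ell\}$ lies in $A_c$, and $\bar J\le\ell$ on it.

For a given tiling density, define the *surrogate cost* $J_c$ and an auxiliary function $F$ by

$$J_c(\rho)=Ef(R(\rho)),\qquad F(\rho,t)=Ef(\rho+t\Xi).$$

The surrogate need not be convex. However, $F$ is jointly convex, and Jensen's inequality and Theorem 3.1 give

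$$f(\rho)=F(\rho,0)\le F(\rho,1)\le J_c(\rho)\le F(\rho,1+\theta).\tag{7}$$

### 4.1 Surrogate cost evaluation

The contribution of infeasible states to $J_c(\rho)$ involves only $\psi$, so it requires no observations. To estimate the rest, draw $M$ copies of $R(\rho)$. Record $0$ for each infeasible copy. For each feasible copy $r$, average $M$ observations at $r$ and record the larger of this average and $\psi(r)$.

The records are independent, lie in $[0,2]$, and have bias at most $1/\sqrt M$. Their average thus has mean absolute error at most $2/\sqrt M$. Take $M=\lceil(16/(\theta\Delta))^2\rceil$. By Markov's inequality, at most $M^2$ observations estimate $J_c(\rho)$ to within $\theta\Delta/2$ with probability at least $3/4$.

### 4.2 Passing to a lower level

**Definition 3** *A convex body $B$* represents *the level $\ell$ if, for some $p\in B$,*
$$\tfrac12\big(p+S(\ell)\big)\subseteq B\subseteq S(\ell).$$

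**Theorem 4.1** *Suppose that $w(\{\bar J\le\lambda\})\ge W$ and $\lambda+3\kappa\le\ell\le1$. Let $B$ represent $\ell$, let $(c,V)$ be a frame of $B$, and use the density $\phi_V$. Then the set*
$$B^+=\{\rho:F(\rho,1)\le\ell-\Delta\}$$
*has the following properties:*

*(i) $B^+$ represents $\ell-\Delta$.*

*(ii) $\frac1{16}U\subseteq V^{-1/2}(B^+-c)\subseteq10N\,U$.*

*(iii) $J_c>\ell-\Delta$ outside $B^+$, and $J_c\le\ell-\Delta-\theta\Delta$ on $c+(1-\theta)(B^+-c)$.*

*Moreover, $J_c(c)\le\ell-2\Delta$.*

**Proof.** Shrink $\{\bar J\le\lambda\}$ toward $z$ by the factor $1-\kappa$. The resulting set $T$ has lattice width at least $W/2$, and $f\le\lambda+\kappa\le\ell-2\kappa$ on it. Since $B\supseteq\frac12(p+T)$, we have $w(B)\ge W/4$, and $B$ contains a point $u$ with $f(u)\le\ell-\kappa$.

By (G1), $|u-c|_B\le2N$, so $\tilde u=c-(u-c)/(4N)$ belongs to $B$. Since $c=(4N\tilde u+u)/(4N+1)$,

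$$f(c)\le\ell-\frac\kappa{4N+1}\le\ell-6\Delta.\tag{8}$$

Next let $\tau=\inf\{t>0:4\Xi\in t(B-c)\}$. If $\tau\le1$, then $f(c+4\Xi)\le\ell$. If $\tau>1$, then $B\subseteq A_c$ and (G1) give
$$g_{A_c}(c+4\Xi-z)\le1+2(N+1)\tau,$$
so $f(c+4\Xi)\le7N\tau/\kappa$. Integrating the bound of Lemma 3.1 gives $E[\tau\mathbf 1\{\tau>1\}]\le4e^{-\Lambda^2/2048}$. By (3), therefore, $F(c,4)\le\ell+\Delta$. Together with (8), this yields

$$F(c,2)\le\tfrac12F(c,4)+\tfrac12F(c,0)\le\ell-2\Delta.\tag{9}$$

The bound on $J_c(c)$ follows from (7), (8), (9) and convexity in $t$.

*(i)* The set $B^+$ is closed and convex, and $B^+\subseteq S(\ell-\Delta)$ by (7). For $x\in S(\ell-\Delta)$,
$$F\big(\tfrac12(c+x),1\big)\le\tfrac12F(c,2)+\tfrac12F(x,0)\le\ell-\Delta.$$
Hence $\frac12(c+S(\ell-\Delta))\subseteq B^+$. Taking $x=c$ shows that $c\in B^+$. Part (ii) shows that the interior is nonempty.

*(ii)* We have $B^+\subseteq S(\ell)\subseteq2B-p$. So on $B^+$,
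$$|x-c|_B\le3(N+1)+\tfrac12\le5N.$$
In the other direction, $f(x)\le\ell$ when $|x-c|_B\le\frac12$. By (8), $f(x)\le\ell-3\Delta$ when $|x-c|_B\le\frac14$. By the inclusion just proved, $x\in B^+$ when $|x-c|_B\le\frac18$. Finally, the norms $|\cdot|_B$ and $\|V^{-1/2}\cdot\|$ agree within a factor 2.

*(iii)* The first assertion follows from (7). If $\rho=(1-\theta)x+\theta c$ with $x\in B^+$, then
$$J_c(\rho)\le F(\rho,1+\theta)\le(1-\theta)F(x,1)+\theta F(c,2)\le\ell-\Delta-\theta\Delta.\qquad■$$

**Remark.** Part (i) compares $B^+$ directly with the true level set. The factor $\frac12$ therefore does not accumulate as the level falls, and one width assumption serves for all steps.

## 5 Optimization algorithm

Theorem 4.1(iii) provides an approximate membership test. The following lemma turns such a test into a frame. Its proof uses standard random-walk techniques and is given in the Appendix.

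**Lemma 5.1** *Let $B$ be a convex body with $\frac1{16}U\subseteq B\subseteq10N\,U$. Suppose that a randomized test accepts each point of $(1-\theta)B$, and rejects each point outside $B$, with probability at least $3/4$, independently across calls. Then a frame of $B$ can be found with probability at least $1-\delta$, within a fixed budget of calls that is polynomial in $N$ and $\ln(1/\delta)$.*

The algorithm is as follows.

- Let $(c_0,V_0)=(\mu_{B_0},\Sigma_{B_0})$, and start a list of candidates with $r_0$.
- For $k=0,1,\dots,\lfloor1/\Delta\rfloor$, with $\ell_k=1-k\Delta$:
  1. Define $R$ and $J_c$ from $\phi_{V_k}$ [using (5)–(6)].
  2. Draw $\lceil\Delta^{-1}\ln(4/\varepsilon)\rceil$ copies of $R(c_k)$, and add the feasible ones to the list.
  3. Define a test that accepts $\rho$ when the estimate of $J_c(\rho)$ [Section 4.1] is at most $\ell_k-\Delta-\theta\Delta/2$.
  4. Apply Lemma 5.1 to this test, in the coordinates $V_k^{-1/2}(\rho-c_k)$ and with $\delta=\varepsilon\Delta/4$. Transform the output back to obtain $(c_{k+1},V_{k+1})$. Leave the loop if $V_{k+1}$ is singular.
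- Estimate the costs of all candidates to within $\kappa/2$, with total failure probability at most $\varepsilon/4$. Return the candidate with the lowest estimate.

### 5.1 Convergence analysis

**Theorem 5.1** *Assume (A), let $0<\varepsilon\le\frac12$, and let $W$ be given by (4). The algorithm makes at most $(N/\varepsilon)^C$ observations, all at states of $A_d$, where $C$ is an absolute constant. For any $\lambda$ such that $\{\rho\in A_c:\bar J(\rho)\le\lambda\}$ has lattice width at least $W$, the returned state $r$ satisfies*
$$\Pr\{J_d(r)\le\lambda+\varepsilon\}\ge1-\varepsilon.$$

**Proof.** There are $O(N/\varepsilon)$ steps. Each makes polynomially many tests, and each test uses at most $M^2$ observations. The final estimates need polynomially many observations by Hoeffding's inequality. Only feasible states are observed.

If $\lambda+3\kappa>1$, every candidate meets the required bound. Otherwise, let $k^*$ be the last index with $\ell_k\ge\lambda+3\kappa$.

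The body $B_0$ represents $\ell_0=1$ with $p=z$, and $(c_0,V_0)$ is a frame of it. Suppose that $k<k^*$ and that $(c_k,V_k)$ is a frame of a body representing $\ell_k$. By Theorem 4.1(ii)–(iii), the test in step 3 satisfies the hypotheses of Lemma 5.1 for the affine image of $B^+$. Invertible affine maps carry frames to frames. By Theorem 4.1(i), $(c_{k+1},V_{k+1})$ is therefore a frame of a body representing $\ell_{k+1}$, except with probability $\delta$.

By induction, the hypotheses of Theorem 4.1 hold at step $k^*$ with probability at least $1-\varepsilon/2$. In that case,
$$Ef(R(c_{k^*}))\le\ell_{k^*}-2\Delta.$$
Since $f\ge0$, Markov's inequality shows that each draw in step 2 satisfies $f\le\ell_{k^*}-\Delta$ with probability at least $\Delta$. Such a draw is feasible, and it costs less than $\lambda+3\kappa$. The list contains one except with probability $\varepsilon/4$.

The final selection loses at most $\kappa$, except with probability $\varepsilon/4$. Since $4\kappa=\varepsilon$, the proof is complete. ■

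**Remark.** The theorem does not bound computation time. In particular, (5) requires sampling from a discrete Gaussian distribution. Even for an explicitly given ellipsoid of polynomially large lattice width, no polynomial-time method is known for finding an integer point in it.

**Remark.** Facts (G2) and (G3) are needed only for the sharp exponent. Fact (G1) alone gives both with $\Lambda_0=3\sqrt N$, and hence gives the theorem with $5/2$ in place of $3/2$.

## 6 Limitations of methods based on integer observations

We now show that the exponent $3/2$ is necessary, already for the feasible set (1).

**Theorem 6.1** *Let $s\ge2$ be an integer, let $K\ge3s^2N$, and let $A_c$ be given by (1). There are convex costs $\bar J_\sigma:A_c\to[0,1]$, $\sigma\in\{-1,1\}^N$, with the following properties:*

*(i) Each has a feasible state of cost at most $\frac12-\frac{Ns}{32K}$, and its level set at $\frac12-\frac{Ns}{64K}$ has lattice width at least $Ns/16$.*

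*(ii) For every randomized algorithm making at most $Q$ noise-free observations, there is a $\sigma$ for which it returns a state of cost below $\frac12$ with probability at most $(Q+1)e^{-N/(16s^2)}$.*

**Proof.** Let $I=\{-s,\dots,s\}^N$ and $\beta=\sqrt{N/(8s^2)}$, and put $I_\sigma=\{a\in I:\sigma'a\le\beta\|a\|\}$. Define the convex functions

$$G(x)=\max_{a\in I}\sum_i(2a_ix_i-a_i^2),$$

$$G_\sigma(x)=\max_{a\in I_\sigma}\sum_i\Big(2a_ix_i-a_i^2-\sigma_i(x_i-a_i)\mathbf 1\{|a_i|<s\}\Big).\tag{10}$$

All slopes have absolute value at most $2s$, and $G\ge0$.

Let $x$ be an integer vector. If $|a_i|<s$ and $a_i\ne x_i$, then moving $a_i$ one unit toward $x_i$ raises $2a_ix_i-a_i^2$ by
$$2|x_i-a_i|-1\ge|x_i-a_i|.$$
This covers the extra term in (10), so $G_\sigma(x)\le G(x)$. Let $a(x)$ be obtained by clipping each coordinate of $x$ to $[-s,s]$. It attains the maximum defining $G(x)$, and it makes the extra terms vanish. Hence

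$$G_\sigma(x)=G(x)\quad\text{whenever }x\in\mathbb Z^N\text{ and }a(x)\in I_\sigma.\tag{11}$$

Now evaluate (10) at $x=s^2\sigma$. For $a\in I_\sigma$, the sum is at most
$$\Big(2s^2\beta\|a\|-\tfrac12\|a\|^2\Big)-\Big(\tfrac12\|a\|^2+\sum_{i:|a_i|<s}(s^2-s)\Big).$$
The first bracket is at most $2s^4\beta^2=Ns^2/4$. Every coordinate contributes at least $s^2/2$ to the second. Therefore $G_\sigma(s^2\sigma)\le-Ns^2/4$.

With $e$ the vector of ones, set
$$\bar J_\sigma(\rho)=\frac12+\frac{G_\sigma(\rho-s^2e)}{8sK}.$$
Since $G_\sigma(0)=0$ and $\|\rho-s^2e\|_1\le2K$ on $A_c$, these costs lie in $[0,1]$.

The state $r^\sigma=s^2(e+\sigma)$ is feasible and has the cost claimed in (i). The simplex
$$r^\sigma+\{x\ge0:e'x\le Ns/16\}$$
lies in $A_c$ and has lattice width $Ns/16$. By the slope bound, the cost on it is at most $\frac12-\frac{Ns}{64K}$. This proves (i).

For (ii), fix the algorithm's random choices and run it on the cost obtained by using $G$ in place of $G_\sigma$. The observed states and the returned state number at most $Q+1$, and they do not depend on $\sigma$. Choose $\sigma$ uniformly. By Hoeffding's inequality, each of these states $r$ has $a(r-s^2e)\notin I_\sigma$ with probability at most $e^{-\beta^2/2}$.

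If this happens for none of them, then (11) shows that the run on $\bar J_\sigma$ is identical and returns a state of cost at least $\frac12$. Averaging over the algorithm's random choices proves (ii). ■

Fix $0<a<\frac12$, and take
$$s=\lceil16N^{1/2-a}\rceil,\qquad K=3s^2N,\qquad\varepsilon=\frac1{200s}.$$
The level set in (i) then has width at least $N^{3/2-a}$, and its level is more than $\varepsilon$ below $\frac12$. Coming within $\varepsilon$ of it with probability $\frac12$ requires $\exp(\Omega(N^{2a}))$ observations, although $1/\varepsilon=O(\sqrt N)$. Theorem 5.1 is therefore false with any exponent below $3/2$.

## 7 Examples and applications

**Corollary 7.1** *Assume (A) and $w(A_c)\ge W$. With probability at least $1-\varepsilon$, the algorithm returns a state $r$ with*
$$J_d(r)\le J_d(r^*)+\frac W{w(A_c)}+\varepsilon.$$

**Proof.** Let $t=W/w(A_c)$. The set $(1-t)r^*+tA_c$ has lattice width $W$, and $\bar J\le J_d(r^*)+t$ on it. Apply Theorem 5.1. ■

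The corollary places no condition on the feasible neighbors of a relaxed state, so it covers feasible sets excluded in [1].

**Example 1 (resource allocation):** The set (1) has lattice width $K$. With $K\ge N^2$ and $\varepsilon=1/K$, Corollary 7.1 gives a gap of $O(N^{3/2}\ln^{O(1)}K/K)$ from $K^{O(1)}$ observations. This bound is trivial when $K<W$.

Conversely, suppose that $\ln(2Q+2)\le N/64$, and apply Theorem 6.1 with $s=\lfloor\sqrt{N/(16\ln(2Q+2))}\rfloor$. On some convex cost, any method using $Q$ observations has, with probability at least $\frac12$, a gap of at least
$$\frac{N^{3/2}}{256\,K\sqrt{\ln(2Q+2)}}.$$
For $Q=K^{O(1)}$ and $N^2\le K\le e^{o(N)}$, the two bounds agree up to powers of $\ln K$.

**Example 2 (spare resources):** Suppose that $A_c$ is given by (1), that $K\ge W$, and that $\bar J$ is nonincreasing in each variable. Let $y$ be the best allocation of at most $K-W$ resources. Then $\bar J\le\bar J(y)$ on the simplex $y+\{x\ge0:e'x\le W\}$, which has lattice width $W$.

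With $K$ resources, the algorithm thus comes within $\varepsilon$ of the optimum for $K-W$ resources, with probability at least $1-\varepsilon$. Neither the surplus $W$ nor the number of observations depends on $K$.

**Example 3 (kanban allocation):** Consider $N$ exponential servers in series, with Poisson arrivals and $r_i$ kanban at stage $i$. A job holds its kanban until it enters the next stage or leaves the line. Start from an empty line, let $D_0$ count arrivals, and let $D_i$ count completions at stage $i$. When the Poisson clock of server $i$ rings,
$$D_i\leftarrow\min\Big\{D_i+1,\ D_{i-1},\ \min_{j\ge i}(D_j+r_i+\dots+r_j)\Big\}.$$
This recursion makes sense for real $r\ge0$. By induction over events, every $D_i$ is concave and nondecreasing in $r$, and it lies in $[0,D_0]$. Arguments of this type go back to [22].

The expected fraction of jobs unfinished at a fixed horizon, $E[(D_0-D_N)/\max\{D_0,1\}]$, therefore satisfies (A) and is nonincreasing. Example 2 applies, with no knowledge of the arrival or service rates.

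## 8 Conclusions

For convex costs, lattice width gives a sharp condition under which a surrogate built from integer observations can be made to work. Above width $N^{3/2}$, up to logarithmic factors, polynomially many observations suffice on every convex feasible set. For every smaller exponent there are costs on which no method succeeds with polynomially many observations, even though good integer states exist.

The degree of our polynomial and its constants are large, so the algorithm establishes a limit and is not yet a practical procedure. It remains to determine the logarithmic factors, and to decide whether the lower bound of Theorem 6.1 has the right order for widths between $N$ and $N^{3/2}$.

## APPENDIX

**Proof of Lemma 5.1:** We proceed in four steps.

**Step 1.** *Approximate a convex function.* Let
$$\gamma(x)=\inf\{t\ge1:x\in tB\}.$$
This function is convex and 16-Lipschitz. It is at most $160N^{3/2}$ on the cube $H=[-10N,10N]^N$, which contains $B$. Divide $H$ into equal cubical cells of side $h$, where
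$$\frac{\theta}{32\sqrt N}\le h\le\frac{\theta}{16\sqrt N}.$$

For a cell with center $x$, test the points $(1-\theta)^jx$ for
$$0\le j\le\lceil\theta^{-1}\ln(160N^{3/2})\rceil+1.$$
Decide each test by a majority of $O(N\ln N+\ln(1/\delta))$ calls. Assign to the cell the value $\hat\gamma=(1-\theta)^{-j}$, where $j$ is the first accepted index, or the last index if none is accepted.

These values are computed only when needed and are then stored. For the analysis, we may regard the whole table as drawn in advance. There are $e^{O(N\ln N)}$ cells, so with probability at least $1-\delta/2$ every majority vote with a prescribed answer is correct. Condition on such a table. Then
$$\gamma(x)\le\hat\gamma\le(1-\theta)^{-2}\gamma(x).$$
Within a cell, $\gamma\ge1$ varies by at most $\theta$. Put $q=1000N$ and give the cell the weight $m=\hat\gamma^{-q}$. At every point $y$ of the closed cell,

$$\big|\ln\big(m\,\gamma(y)^q\big)\big|\le4\theta q=0.0004.\tag{12}$$

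Let $\pi$ be the probability density on $H$ that is proportional to these weights.

**Step 2.** *Sample from $\pi$.* Consider the lazy Metropolis chain on the cells. It moves to each cell sharing a facet with probability $\frac1{4N}\min\{1,\tilde m/m\}$, where $\tilde m$ is that cell's weight, and otherwise stays.

We use the following inequality from [20]. Suppose that a probability density $\varphi$ has convex support of diameter $D$, and that $\varphi^{-1/(N-1)}$ is convex there. Then every measurable partition into $S_1,S_2,S_3$ satisfies
$$\int_{S_3}\varphi\ \ge\ \frac{\mathrm{dist}(S_1,S_2)}D\,\min\Big\{\int_{S_1}\varphi,\int_{S_2}\varphi\Big\}.$$

This applies to the density proportional to $\gamma^{-q}$ on $H$, with $D=20N^{3/2}$. Take $S_1$ to be a union of cells and $S_3$ a layer around it whose thickness tends to zero. By (12), the sum of $\min\{m,\tilde m\}$ over the facets separating $S_1$ from the other cells is at least $h/(2D)$ times the smaller of the two total weights. The conductance is therefore at least $\Phi=h/(8ND)$.

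By [21], the distance from stationarity after $t$ moves is at most $(1-\Phi^2/2)^t/\pi_{\min}$, where $\pi_{\min}$ is the least stationary probability of a cell. Here $\ln(1/\pi_{\min})=O(N\ln N)$. Polynomially many moves, followed by a uniform choice within the last cell, thus give a sample within any prescribed inverse-polynomial total variation distance of $\pi$.

**Step 3.** *Compare the moments of $\pi$ with those of $B$.* We have
$$\gamma(y)^{-q}=\int_1^\infty q\,t^{-q-1}\,\mathbf 1\{y\in tB\}\,dt.$$
Hence $\int_{\mathbb R^N}\gamma^{-q}=\mathrm{vol}(B)/0.999$. After normalization, $\gamma^{-q}$ is the density of $TX$, where $X$ is uniform on $B$ and $T$ is independent with $\Pr\{T>t\}=t^{-999N}$ for $t\ge1$. By (12),

$$0.99\,\mathrm{Law}(X)\le\pi\le1.01\,\mathrm{Law}(TX).\tag{13}$$

Let $v'\Sigma_Bv=1$. Since $0\in B$, (G1) gives $|v'X|\le3N$. Also,
$$E(T-1)^2=\frac2{(999N-1)(999N-2)}.$$
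So $(T-1)v'X$ has root mean square at most $0.005$, and (13) gives
$$0.99\le E_\pi\big(v'(x-\mu_B)\big)^2\le1.03.$$
The nonnegative measure $\pi-0.99\,\mathrm{Law}(X)$ has mass $0.01$. By the Cauchy–Schwarz inequality,
$$|E_\pi v'(x-\mu_B)|\le\sqrt{0.0103}<0.11.$$

**Step 4.** *Estimate the moments.* On $H$ we have $|x-\mu_B|_B=O(N^{5/2})$. Work in the coordinates $\Sigma_B^{-1/2}(x-\mu_B)$, and take independent samples as in Step 2. By Hoeffding's inequality applied entrywise, polynomially many samples suffice to estimate the mean of $\pi$ within $\frac14$ in Euclidean norm and its second-moment matrix within $\frac14$ in operator norm, except with probability $\delta/2$.

In these coordinates, the sample mean then has norm at most $0.36$. The sample covariance has eigenvalues between $0.99-0.25-0.36^2>\frac14$ and $1.28<4$. The sample mean and covariance therefore form a frame of $B$.

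All the budgets above are fixed in advance, so the bound on the number of calls holds whether or not the hypotheses of the lemma are satisfied. ■
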